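# On Exact Operation of Lossy, Rate-Limited Storage under Stochastic Prices

Claude

*Autonomous unpublished manuscript*

Abstract—**Kefayati and Baldick found the optimal policy of a price-taking storage device that has no losses, equal rate limits and a capacity divisible by the rate. We remove all three assumptions and allow correlated prices of either sign. The value function then need not be concave or piecewise linear. We show that it is convex on each cell of a finite grid that does not depend on the prices, which reduces every decision to a finite comparison.**

**For devices without self-discharge, this gives a strongly polynomial algorithm under finite-state Markov prices. If such a device also holds at least one full charging step plus one full discharging step, we determine the worst-case number of linear pieces under nonnegative prices up to absolute constants. For the same devices, started empty, we bound from both sides the number of charge levels needed for relative loss $\varepsilon$ at all horizons. This number grows as $\varepsilon^{-1/2+o(1)}$ for almost every ratio of the two steps. When a self-discharge factor is part of the input, exact valuation is #P-hard, even with perfect conversion and independent positive prices.**

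## I. Introduction

A storage device in an electricity market earns money by buying energy when it is cheap and selling it when it is expensive. Its operator must weigh each observed price against the uncertain future value of the stored energy. An exact description of that value gives both an operating rule and a bid curve.

Conversion losses complicate this description in two ways. A full charging step and a full discharging step no longer cancel, so the state of charge leaves the natural uniform grid. Moreover, at a negative price the operator is paid for the energy that is lost, and the optimization problem is no longer convex.

Several authors have solved parts of the problem. In [1], Kefayati and Baldick pose a lossy model and solve it without losses, assuming equal rate limits and a capacity of $n_P$ full steps. They obtain a concave piecewise linear value function and, for independent prices, a $\Theta(Tn_P)$ algorithm over $T$ periods. Faghih *et al.* [2] give a related threshold solution. Secomandi [3] proves that two basestock targets are optimal in the concave case with losses. These targets lie on a uniform grid when the rates and the capacity are multiples of a common unit, but that grid can be exponentially large in the length of the input. Xu *et al.* [4] and Zheng *et al.* [5] derive recursions for the marginal value and evaluate them on a sampled grid. Girard [6] propagates exact value functions of convex problems on scenario trees, whose size is generally exponential in $T$.

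Less is known without convexity. Zhou *et al.* [7] treat negative prices analytically for devices that fill or empty in one period, and numerically for slower ones. For deterministic prices, Bansal and Günlük [8] obtain polynomial algorithms by describing the stock levels at extreme points. Our use of levels that lie a whole number of steps from a bound is a stochastic counterpart of that idea. Halman *et al.* [9] study a model that also has random generation and demand, and show that it is #P-hard once buying and selling prices differ.

This paper solves the general model of [1]. Theorem 1 gives the structure of the value function and an optimal policy for arbitrary losses, rates and capacity, and prices of either sign. Theorem 2 gives a strongly polynomial algorithm for finite-state Markov prices without self-discharge. To our knowledge it is the first exact polynomial algorithm for this stochastic model. The same theorem identifies the devices without self-discharge whose number of pieces under nonnegative prices stays bounded as the horizon grows. Theorem 3 bounds the size of approximate policies that work at every horizon. Theorem 4 shows that the algorithm cannot be extended to arbitrary self-discharge unless FP = #P.

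Section II describes the model, Section III states and discusses the results, and Section IV concludes. The proofs are in the appendices.

## II. System Model

We use the model of [1] with one added parameter. Let $x_t$ be the state of charge (SoC) and $u_t$ the energy sold in period $t=0,\dots,T-1$. The dynamics are

$$
\begin{aligned}
&x_{t+1}=\rho x_t-\eta^+\max\{u_t,0\}-\eta^-\min\{u_t,0\},\\
&\underline u\le u_t\le\overline u,\qquad 0\le x_t\le C,
\end{aligned}\tag{1}
$$

where $C>0$, $\underline u<0<\overline u$ and $0<\eta^-\le1\le\eta^+$. The SoC bounds also apply to $x_T$. The factor $\rho\in(0,1]$ models self-discharge, and $\rho=1$ is the general model of [1]. The device cannot charge and discharge in the same period.

The price $\pi_t=\pi_t(s_t)\in\mathbb R$ is a function of an exogenous Markov state $s_t$, which is observed before $u_t$ is chosen. Since $s_t$ may be the whole price history, any correlation is allowed. We assume that $\mathbb E|\pi_\tau|$ and $\mathbb E[|\pi_\tau|\mid s_t=s]$ are finite for all $\tau\ge t$ and all $s$. By *independent prices* we mean that the states $s_t=\pi_t$ are independent.

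Given discount factors $\alpha_t\in(0,1]$ and a terminal price $m_T\in\mathbb R$, the operator maximizes

$$
\mathbb E\Big[\sum_{t<T}\Big(\prod_{\tau<t}\alpha_\tau\Big)\pi_tu_t+\Big(\prod_{\tau<T}\alpha_\tau\Big)m_Tx_T\Big].\tag{2}
$$

We measure trades inside the device. The full charging and discharging steps are $a=-\eta^-\underline u$ and $b=\eta^+\overline u$. An increment $d=x_{t+1}-\rho x_t\in[-b,a]$ corresponds to the sale

$$
u(d)=\begin{cases}-d/\eta^-,&d\ge0,\\-d/\eta^+,&d\le0.\end{cases}
$$

A stored unit is therefore bought at $p=\pi_t/\eta^-$ and sold at $q=\pi_t/\eta^+$. With $Y(x)=[\rho x-b,\rho x+a]\cap[0,C]$, the Bellman equations are $V_T(x,s)=m_Tx$ and

$$
\begin{aligned}
W_t(y,s)&=\alpha_t\,\mathbb E[V_{t+1}(y,s_{t+1})\mid s_t=s],\\
V_t(x,s)&=\max_{y\in Y(x)}\{\pi_t(s)\,u(y-\rho x)+W_t(y,s)\}.
\end{aligned}\tag{3}
$$

We put $J_t(x)=\mathbb E\,V_t(x,s_t)$, so the optimal profit is $J_0(x_0)$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

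## III. Optimal Operation of Lossy Storage Assets

Let $D=\{-b,0,a\}$ and define increasing finite sets

$$
\begin{aligned}
G_0&=\{0,C\},\\
G_{k+1}&=G_0\cup\{x\in[0,C]:\rho x+d\in G_k\text{ for some }d\in D\}.
\end{aligned}\tag{4}
$$

They depend only on the device. A *cell* of $G_k$ is a closed interval between consecutive points of $G_k$.

**Theorem 1.** *Consider the system (1)–(3), and let $k=T-t\ge1$.*

*(a) For every $s$, the function $V_t(\cdot,s)$ is continuous on $[0,C]$ and convex on each cell of $G_k$. The same holds for $J_t$.*

*(b) The maximum in (3) is attained in the finite set*

$$
A_t(x)=Y(x)\cap\big(G_{k-1}\cup(\rho x+D)\big).\tag{5}
$$

*For independent prices, the optimal sale at each SoC can be taken to be a nondecreasing step function of the current price.*

*(c) Suppose that prices are nonnegative or that $\eta^-=\eta^+=1$. Then $V_t(\cdot,s)$ is concave, and it is affine on each cell of $G_k$.*

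*Let $w$ be the right derivative of $W_t(\cdot,s)$, extended by $+\infty$ on $(-\infty,0)$ and by $-\infty$ on $[C,\infty)$. Put $y^c=\min\{y:w(y)\le c\}\in G_{k-1}$ and $z=\rho x$. An optimal next state $y^*$ and, for $x<C$, the right derivative $v$ of $V_t(\cdot,s)$ are given by*

$$
\big(y^*,\,v(x)/\rho\big)=\begin{cases}
(z+a,\ w(z+a)),&p<w(z+a),\\
(y^p,\ p),&w(z+a)\le p<w(z),\\
(z,\ w(z)),&q<w(z)\le p,\\
(y^q,\ q),&w(z)\le q<w(z-b),\\
(z-b,\ w(z-b)),&w(z-b)\le q.
\end{cases}\tag{6}
$$

Appendix I contains the proof.

Under the assumptions of [1], $G_k\subseteq\overline u\,\mathbb Z$ and $p=q$. The middle line of (6) disappears, and we recover the piecewise linear value function and the four-case policy of that paper. For correlated prices, $w$ depends on the current state, as it does in the events (33)–(36) of [1].

The five cases in (6) are the basestock policy of [3] and the marginal value recursion of [4], [5]. Theorem 1 supplies a grid on which they are exact for every device. For independent prices with distribution functions $F_t$, taking expectations in (6) gives the right derivative

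$$
J_t'(x)=\rho\Big[w(z)-\int_{w(z+a)}^{w(z)}F_t(\eta^-\zeta)\,d\zeta+\int_{w(z)}^{w(z-b)}\big(1-F_t(\eta^+\zeta)\big)\,d\zeta\Big],\tag{7}
$$

where $w=\alpha_tJ_{t+1}'$ on $[0,C)$. This needs to be evaluated once per cell.

With losses and negative prices, "convex" in part (a) cannot be replaced by "piecewise linear". Take $T=C=a=b=\rho=\alpha_0=\eta^+=1$, $\eta^-=1/2$, $m_T=-1$, and $\pi_0$ uniform on $[-1,-1/2]$. Then

$$
V_0(x,\pi)=-x+\max\{(-1-2\pi)(1-x),\ (1+\pi)x\}.
$$

The convex kink at $x=2+1/\pi$ has positive density on $(0,1)$, so $J_0$ is strictly convex. This example uses the effect found in [7]: a nearly full device is filled and a nearly empty one is emptied.

We next determine the size of the grid. Although (4) branches at every step, full charging and full discharging are the *same* translation modulo $a+b$. When $\rho=1$, the grid is therefore governed by a single rotation of a circle. Define

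$$
n=\frac{C}{a+b},\qquad\gamma=\frac{a}{a+b}.
$$

Let $Q$ be the denominator of $\gamma$ in lowest terms, with $Q=\infty$ if $\gamma$ is irrational. The number $n$ need not be an integer.

**Theorem 2.** *Let $\rho=1$.*

*(a) If $n\ge1$, then for all $k\ge1$,*

$$
\tfrac1{16}(k\wedge Q)(k\wedge n)\le|G_k|\le8(k\wedge Q)(k\wedge n).\tag{8}
$$

*If $n<1$, then $|G_k|$ is bounded in $k$.*

*(b) If $m_T>0$ and the prices are independent, each with support $[0,\infty)$, then $J_t$ has exactly $|G_{T-t}|-1$ linear pieces.*

*(c) Suppose that $s_t$ takes at most $K$ values in each period, with prices of either sign. Let $N=(T\wedge Q)(T\wedge(n+1))$. For any $x_0$, the value $J_0(x_0)$ and a policy optimal from $x_0$ can be computed with*

$$
O(TNK^2)\subseteq O(T^3K^2)
$$

*arithmetic operations and comparisons. For independent prices, $O(TNK)$ operations suffice. For rational data listed period by period, the algorithm is strongly polynomial.*

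Appendix II contains the proof.

Parts (a) and (b) show how far the conclusion of [1] extends. Under nonnegative prices, the number of pieces is bounded over all horizons and price processes *if and only if $a/b$ is rational or $C<a+b$*. For every other device without self-discharge, the worst-case number grows linearly with the horizon. Independent exponential prices already attain this growth.

With symmetric limits on $u_t$, the ratio $a/b$ is the round-trip efficiency. An efficiency of 85% gives $Q=37$, while 85.1% gives $Q=1851$. Part (c) limits the effect of such arithmetic, since the work is at most quadratic in $T$ for any fixed device. In the setting of [1] we have $Q=2$, and the bound for independent prices is $O(Tn_PK)$.

We now ask how many levels are needed if a small loss is acceptable, but the levels may not depend on the horizon. Call a finite set $S$ with $0\in S\subseteq[0,C]$ *$\varepsilon$-sufficient* if the following holds for every horizon, price process, discounting and terminal price: some policy that starts at $x_0=0$ and keeps the SoC in $S$ earns at least $(1-\varepsilon)J_0(0)$. Let $N(\varepsilon)$ be the smallest size of such a set.

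Write $\|\cdot\|$ for the distance to the nearest integer, and let

$$
Q(\delta)=\min\{\ell\ge1:\|\ell\gamma\|\le\delta\ell\}.
$$

This is the least denominator of a fraction within $\delta$ of $\gamma$.

**Theorem 3.** *Let $\rho=1$, $n\ge1$ and $\kappa=\gamma(1-\gamma)$. For $0<\varepsilon\le\kappa/2$,*

$$
\tfrac16\,n\,Q(2\varepsilon)\le N(\varepsilon)\le6\,n\,Q(\kappa\varepsilon).\tag{9}
$$

*In particular, $N(\varepsilon)=n\,\varepsilon^{-1/2+o(1)}$ as $\varepsilon\to0$ for almost every $\gamma$. If $\inf_{\ell\ge1}\ell\|\ell\gamma\|>0$, then $N(\varepsilon)=\Theta(n\varepsilon^{-1/2})$, with constants depending only on $\gamma$.*

Appendix III contains the proof.

The upper bound comes from lowering one rate limit slightly, so that the two steps have a simple ratio. The algorithm of Theorem 2 then runs on the resulting set in time linear in $T$. The lower bound covers every placement of the levels, and it uses only deterministic nonnegative prices.

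Theorem 1 allows self-discharge, but the rotation argument does not. The last result shows that this obstacle is inherent.

**Theorem 4.** *If a rational $\rho\in(0,1)$ is part of the input, then computing $J_0(x_0)$ exactly is #P-hard under polynomial-time Turing reductions. The same holds for the marginal value $J_0'(x_0)$. Both statements hold under all of the following restrictions:*

- *$\eta^-=\eta^+=1$, $\overline u=-\underline u=1$ and $\alpha_t=1$;*
- *$C$ is an integer bounded by a polynomial in $T$;*
- *prices are independent and positive, each taking at most two equally likely values;*
- *$1-\rho$ is smaller than any constant fixed in advance.*

Appendix IV contains the proof.

These instances are convex problems with a scalar state. Apart from self-discharge, they satisfy all the device assumptions under which [1] obtains its $\Theta(Tn_P)$ algorithm.

## IV. Conclusion and Future Directions

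Concavity of the value function is lost when a lossy device faces negative prices, but convexity on each cell of a price-independent grid survives. Without self-discharge, this is enough for a strongly polynomial algorithm under finite-state Markov prices. The size of the grid is governed by the capacity and by the arithmetic of the ratio between the two full steps.

The hardness proof chooses $\rho$ as part of the instance and concerns exact values only. The complexity for one fixed $\rho<1$ remains open. It would also be useful to close the gap between the arguments $2\varepsilon$ and $\kappa\varepsilon$ in (9), which matters when the two rates are very different.

## Appendix I – Proof of Theorem 1

*Parts (a) and (b).* We use backward induction, starting from the linear function $V_T$. Suppose that $V_{t+1}(\cdot,s)$ is continuous, and convex on each cell of $G_{k-1}$, for every $s$.

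Convexity on these cells passes to $W_t$ and $J_{t+1}$ because the cells do not depend on $s$. Continuity passes by dominated convergence, since

$$
|V_{t+1}(x,s)|\le|m_T|C+(\overline u\vee|\underline u|)\sum_{t<\tau<T}\mathbb E[|\pi_\tau|\mid s_{t+1}=s].
$$

The endpoints of $Y(x)$ are continuous in $x$, so $V_t(\cdot,s)$ is continuous.

Fix $s$. The set $A_t(x)$ contains both endpoints of $Y(x)$, the point $\rho x$, and all points of $G_{k-1}\cap Y(x)$. Between consecutive points of $A_t(x)$, the stage reward is affine in $y$ and $W_t$ is convex. The maximum is therefore attained in $A_t(x)$. Choosing the largest maximizer in this finite set gives a measurable optimal policy.

Let $I$ be the interior of a cell of $G_k$. By (4), none of the three intervals $\rho I+d$, $d\in D$, meets $G_{k-1}$. This has two consequences.

- Each $\rho I+d$ lies either outside $[0,C]$ or inside one cell of $G_{k-1}$. The candidate $y=\rho x+d$ is thus feasible for all $x\in I$ or for none. If it is feasible, its payoff $\pi_tu(d)+W_t(\rho x+d,s)$ is convex on $I$.
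- For $g\in G_{k-1}$ and $d\in D$, the sign of $g-\rho x-d$ is constant on $I$. The candidate $y=g$ is thus feasible for all $x\in I$ or for none. If it is feasible, its payoff $\pi_tu(g-\rho x)+W_t(g,s)$ is affine on $I$.

Hence $V_t(\cdot,s)$ is, on $I$, the maximum of a fixed finite family of convex functions. By continuity it is convex on the closed cell. This completes the induction.

For independent prices, $W_t$ does not depend on $s$. Each candidate's payoff is then affine in $\pi_t$, with slope equal to its sale. The slope of the upper envelope of finitely many lines is a nondecreasing step function, which finishes (b).

*Part (c).* Under either hypothesis $q\le p$, so the stage reward is concave in $d$. The set $\{(x,y):x\in[0,C],\ y\in Y(x)\}$ is convex, so (3) preserves concavity. Together with (a), this makes $V_t$ affine on each cell of $G_k$. Likewise, $W_t$ is concave and affine on each cell of $G_{k-1}$.

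Thus $w$ is a nonincreasing, right-continuous step function whose jumps lie in $G_{k-1}$. It follows that $y^c\in G_{k-1}$, that $w(y)\le c$ exactly when $y\ge y^c$, and that $y^p\le y^q$. The five conditions in (6) say respectively that $z$ belongs to

$$
(-\infty,y^p-a),\quad[y^p-a,y^p),\quad[y^p,y^q),\quad[y^q,y^q+b),\quad[y^q+b,\infty).
$$

The objective in (3) has right derivative $w(y)-q$ for $y<z$ and $w(y)-p$ for $y\ge z$. It is therefore optimal to move from $z$ toward the nearest point of $[y^p,y^q]$, as far as the rate limits allow. This is the stated $y^*$.

Each of the five intervals is open on the right. Substituting $y^*$ into (3) and differentiating from the right therefore gives the stated $v$. Finally, (6) can be written as

$$
v(x)/\rho=w(z)-\big(w(z)-(p\vee w(z+a))\big)^++\big((q\wedge w(z-b))-w(z)\big)^+,
$$

where $c^+=c\vee0$. The tail formula for expectations gives (7). ∎

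## Appendix II – Proof of Theorem 2

Choose units so that $a+b=1$. Then $a=\gamma$, $b=1-\gamma$ and $C=n$. A *full step* is an increment $a$ or $-b$. Both are congruent to $\gamma$ modulo 1.

*Part (a).* By (4), $x\in G_k$ exactly when a path of at most $k$ full steps leads from $x$ to some $e\in\{0,C\}$ without leaving $[0,C]$. If the path has $\ell$ steps, of which $j$ are discharges, then

$$
x=e-\ell\gamma+j,\qquad0\le j\le\ell\le k.\tag{10}
$$

For each $e$, these points occupy at most $(k+1)\wedge Q$ residue classes modulo 1. They lie both in $[0,n]$ and in $[e-k\gamma,\,e+k(1-\gamma)]$. Hence

$$
|G_k|\le2\big((k+1)\wedge Q\big)\big((k\wedge n)+1\big).\tag{11}
$$

This gives the upper bound in (8).

Let $n\ge1$. We claim that every point (10) in $[0,C]$ belongs to $G_k$, and we prove it by ordering the steps. While steps of both kinds remain, discharge if the current level is at least $b$, and charge otherwise. A charge then ends below $a+b\le C$. Once only one kind remains, the path moves monotonically to $e$. It therefore never leaves $[0,C]$.

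The reflection $x\mapsto C-x$ exchanges $a$ and $b$, so we may assume $\gamma\le1/2$. For fixed $\ell$, the points $j-\ell\gamma$ run in unit steps from a nonpositive number to at least $\ell/2$. The number of them in $[0,n]$ is at least

$$
1\vee\lfloor n\wedge(\ell/2)\rfloor\ge\tfrac12\big(n\wedge(\ell/2)\big).
$$

For $k/2\le\ell\le k$ this is at least $(k\wedge n)/8$. These values of $\ell$ give at least $(k\wedge Q)/2$ different residue classes, which proves the lower bound.

Let $n<1$. If $Q<\infty$, use (11). Otherwise the multiples of $\gamma$ are dense modulo 1, so for some $L$ the points $0,\gamma,\dots,L\gamma$ meet every open arc of length $1-n$. Every path of $L$ full steps then visits a point with residue in $(n,1)$, and so leaves $[0,C]$. Thus $G_k=G_L$ for all $k\ge L$.

*Part (b).* We show by backward induction that $J_t$ has positive slopes and a kink at every point of $G_{T-t}\cap(0,C)$. This holds for $t=T$. Assume it for $t+1$, and put $k=T-t$.

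Since $W_t=\alpha_tJ_{t+1}$, the function $w$ is positive on $[0,C)$. It jumps at every point of $G_{k-1}$, including $0$ and $C$. By (6), $v(x)\ge q\wedge w(x-b)$. This bound is nonnegative, and it is positive with positive probability. Hence $J_t$ has positive slopes.

Let $x\in G_k\cap(0,C)$. By the path description, $x+a$ or $x-b$ belongs to $G_{k-1}$.

- Suppose $y=x+a\in G_{k-1}$. With positive probability, $w(y)\vee0<p<w(y-)$. The first line of (6) then applies just to the left of $x$, but not at $x$. The other four lines give slopes at most $p$, so $v(x-)>p\ge v(x)$.
- Suppose $y=x-b\in G_{k-1}$. With positive probability, $w(y)<q<w(y-)$. The last line of (6) then applies at $x$, but not to its left. The other four lines give slopes at least $q$, so $v(x-)\ge q>v(x)$.

Concavity gives $v(x-)\ge v(x)$ at every price. Taking expectations shows that $J_t$ has a kink at $x$. By Theorem 1(c), it has no kinks outside $G_k$.

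*Part (c).* Let $S$ consist of the points $x\in[0,C]$ such that, for some $e\in\{0,C,x_0\}$ and some integer $\ell$ with $|\ell|\le T$,

$$
x\equiv e+\ell\gamma\pmod 1\qquad\text{and}\qquad|x-e|\le T.
$$

Counting as in (11) gives $|S|=O(N)$.

Follow the optimal policy of Theorem 1(b) from $x_0$. In each period it idles, takes a full step, or moves to a point of $G_T$. Every state visited is therefore reached by at most $T$ full steps from $x_0$ or from a point of $G_T$.

By (10), such a state has the form $e-\Sigma_1+\Sigma_2$, where $e\in\{0,C,x_0\}$ and $\Sigma_i$ is a sum of $\ell_i\le T$ full steps. Since $\Sigma_i\equiv\ell_i\gamma\pmod 1$ and $\Sigma_i\in[-Tb,Ta]$, the state lies in $S$.

Now solve (3) with $x$ and $y$ restricted to $S$, and call the results $\hat V_t$ and $\hat W_t$. This is well defined because $y=x$ is always allowed. It finds the best policy that stays in $S$. We have just shown that one such policy is optimal from $x_0$ in the original problem. Hence $\hat V_0(x_0,s)=V_0(x_0,s)$ for every $s$, and the policy found is optimal from $x_0$.

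To build $S$, generate the residues $\ell\gamma$ by additions and comparisons, stopping if they repeat. Then list the $O(N)$ points and sort them. As $N\le T^2$, this takes $O(TN)$ operations.

For fixed $t$ and $s$, the value $\hat V_t(x,s)$ is the larger of

$$
px+\max_{y\in S\cap[x,x+a]}\big(\hat W_t(y,s)-py\big)
\quad\text{and}\quad
qx+\max_{y\in S\cap[x-b,x]}\big(\hat W_t(y,s)-qy\big).
$$

Both windows move to the right as $x$ increases. The standard monotone queue for sliding-window maxima finds all values and maximizers in $O(N)$ operations. The expectations cost $O(NK^2)$ per period, or $O(NK)$ for independent prices. This proves the operation counts.

For rational data, each value computed is an expected discounted sum of $O(T)$ terms, each a product of a price and a level. In every term of the expanded expectation, each period's discount factor and transition probabilities occur at most once. All values therefore share a denominator of polynomial bit length, and their numerators also have polynomial bit length. ∎

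## Appendix III – Proof of Theorem 3

We again take $a+b=1$.

*Upper bound.* Let $\ell=Q(\kappa\varepsilon)$ and choose $\gamma'=i/\ell$ with $|\gamma-\gamma'|\le\kappa\varepsilon$. Then $0<\gamma'<1$. Put

$$
\lambda=\frac{\gamma}{\gamma'}\wedge\frac{1-\gamma}{1-\gamma'},\qquad a'=\lambda\gamma',\qquad b'=\lambda(1-\gamma').
$$

If $\gamma'\le\gamma$, then $b'=b$ and

$$
\frac{a'}{a}=1-\frac{\gamma-\gamma'}{\gamma(1-\gamma')}\in[1-\varepsilon,1].
$$

The other case is symmetric. Thus $a'/a$ and $b'/b$ lie in $[1-\varepsilon,1]$, and $\lambda=a'+b'\ge1-\varepsilon$.

Multiply all states and trades of an optimal policy from $x_0=0$ by $1-\varepsilon$. The result is feasible for the slower device with steps $a'$ and $b'$. By positive homogeneity it earns exactly $(1-\varepsilon)J_0(0)$, whatever the signs of the prices.

Both $a'$ and $b'$ are multiples of $h=\lambda/\ell$. By Theorem 1(b), the slower device has an optimal policy from $0$ that stays in

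$$
S=\big(h\mathbb Z\cup(C+h\mathbb Z)\big)\cap[0,C].
$$

This policy is feasible for the original device. Hence $S$ is $\varepsilon$-sufficient, and $|S|\le2(n/h+1)\le6n\ell$.

*Lower bound.* We first construct a long path of full steps that never returns close to an earlier level. Let $R=Q(2\varepsilon)$. Since $\|\gamma\|>2\varepsilon$ and $\|\cdot\|\le1/2$,

$$
2\le R\le\lceil1/(4\varepsilon)\rceil\le1/(2\varepsilon).
$$

For $\mu\in[0,\gamma]$, put $\xi_t=\mu t+\operatorname{frac}(t(\gamma-\mu))$, where $\operatorname{frac}$ is the fractional part. Then $\xi_0=0$, all increments are full steps, and $\mu t\le\xi_t<\mu t+1$. We seek $\mu$ and $T$ such that

$$
\xi_t\in[0,C]\quad\text{and}\quad|\xi_{t'}-\xi_t|\ge2\varepsilon(t'-t)\qquad(0\le t\le t'\le T).\tag{12}
$$

The inequality holds whenever $t'-t<R$, because $\xi_{t'}-\xi_t\equiv(t'-t)\gamma\pmod1$. Thus $\mu=0$ and $T=R-1$ satisfy (12).

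So do $\mu=\gamma\wedge(2/R)$ and $T=\lfloor(n-1)/\mu\rfloor$. The path stays below $\mu T+1\le C$. If $\mu=\gamma$, then $\xi_t=\gamma t$ and $\gamma\ge2\varepsilon$. If $\mu=2/R$ and $\ell=t'-t\ge R$, then

$$
\xi_{t'}-\xi_t\ge2\ell/R-1\ge\ell/R\ge2\varepsilon\ell.
$$

The longer of the two paths has $T+1\ge R\vee\big((n-1)R/2\big)\ge nR/3$.

Next we choose prices that reward following this path. Let $d_t^*=\xi_{t+1}-\xi_t$. Take $\alpha_t=1$ and $m_T=1/2$. Set $\pi_t=0$ if $d_t^*=a$, and $\pi_t=\eta^+$ if $d_t^*=-b$. A feasible path from $0$ with increments $d_t$ earns

$$
\sum_t\big(\pi_tu(d_t)+d_t/2\big)\le\frac12\sum_t\big(|d_t^*|-|d_t-d_t^*|\big).
$$

Indeed, the summand on the left equals $d_t/2$ at the low price and is at most $-d_t/2$ at the high price. Equality holds for $\xi$, so $J_0(0)=\frac12\sum_t|d_t^*|\le T/2$.

If $S$ is $\varepsilon$-sufficient, it therefore contains a feasible path $y_0,\dots,y_T$ whose increments satisfy

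$$
\sum_t|d_t-d_t^*|\le\varepsilon T.\tag{13}
$$

Put $t_1=0$. Let $t_i'$ be the last time at which the path is at level $y_{t_i}$, and let $t_{i+1}=t_i'+1$. Stop when $t_r'=T$. The levels $y_{t_i}$ are distinct, so $r\le|S|$. Also, $\sum_i(t_i'-t_i)=T+1-r$.

Between $t_i$ and $t_i'$ the increments $d_t$ sum to zero. By (12), these periods contribute at least $2\varepsilon(t_i'-t_i)$ to the left side of (13). Hence $2(T+1-r)\le T$, and

$$
|S|\ge r\ge(T+1)/2\ge nR/6.
$$

*Asymptotics.* Suppose that $\|\ell\gamma\|\ge c\,\ell^{-1-\sigma}$ for all $\ell\ge1$, with $c>0$ and $\sigma\ge0$. Then $Q(\delta)\ge(c/\delta)^{1/(2+\sigma)}$.

By Dirichlet's approximation theorem, for every integer $L\ge1$ there is $1\le\ell\le L$ with $\|\ell\gamma\|\le1/L$. This $\ell$ is at least $(cL)^{1/(1+\sigma)}$. Thus $Q(\delta)\le L$ as soon as $L(cL)^{1/(1+\sigma)}\ge1/\delta$, which gives $Q(\delta)=O(\delta^{-(1+\sigma)/(2+\sigma)})$.

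Taking $\sigma=0$ proves the last claim of the theorem. By the Borel–Cantelli lemma, almost every $\gamma$ satisfies the hypothesis for every $\sigma>0$, which proves the other claim. ∎

## Appendix IV – Proof of Theorem 4

We reduce from counting the independent sets of a graph, which is #P-complete [10]. Let the graph have vertices $1,\dots,\nu$ and at least one edge. We encode its independent sets as sums of powers of one number, and then use that number to set the self-discharge.

*Step 1: Encoding by translates.* Put $i_v=v+2\nu v^2$ and $I=i_\nu$. The differences $i_v-i_{v'}$, $v\ne v'$, are distinct. Indeed, the residue modulo $2\nu$ determines $v-v'$, and the value then determines $v+v'$.

Form a set $B$ by including, for the $j$-th edge $vv'$, the integers $3Ij$ and $3Ij+|i_v-i_{v'}|$. Integers that come from different edges differ by more than $I$. Hence, for $v\ne v'$,

$$
(B+i_v)\cap(B+i_{v'})\ne\emptyset\iff vv'\text{ is an edge}.\tag{14}
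$$

Choose an integer $m>I+\max B$ of polynomial size. All the translates lie in $\{0,\dots,m-1\}$, and $2\le|B|\le m$.

*Step 2: An algebraic number of large degree.* Let

$$
R(X)=\sum_{j\in B}X^j,\qquad L=m+8m^3.
$$

The function $R(X)/X^L$ is strictly decreasing for $X>0$. It exceeds 1 at $X=1$ and is at most $m2^{-m}<1$ at $X=2^{1/(8m^2)}$. So $X^L=R(X)$ has a unique positive root $\beta$, and

$$
\beta>1,\qquad\beta^{8m^2}<2.
$$

The number $\beta$ is an algebraic integer. Each conjugate $\zeta$ satisfies $|\zeta|^L\le R(|\zeta|)$, and hence $|\zeta|\le\beta$.

We claim that $\beta$ has degree greater than $m$. The argument is Dobrowolski's [11]. Suppose that its conjugates are $\zeta_1,\dots,\zeta_g$ with $g\le m$. By Bertrand's postulate there is a prime $P$ with $4m<P<8m$.

The power sums $\psi_j=\sum_i\zeta_i^j$ are integers, and $\psi_{jP}\equiv\psi_j^P\equiv\psi_j\pmod P$. For $1\le j\le g$, both $|\psi_j|$ and $|\psi_{jP}|$ are at most $2m$, so $\psi_{jP}=\psi_j$. By Newton's identities, the multisets $\{\zeta_i^P\}$ and $\{\zeta_i\}$ coincide. This is impossible because $\beta^P>\beta$, and the claim follows.

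Let $f$ be a nonzero integer polynomial of degree less than $m$, with coefficients at most $\nu$ in absolute value. By the claim, $f(\beta)\neq0$. The product of $f(\zeta)$ over the conjugates of $\beta$ is therefore a nonzero integer. It has at most $L$ factors, each of modulus at most $2\nu m$. Thus

$$
|f(\beta)|\ge\Delta:=(2\nu m)^{-L}.\tag{15}
$$

*Step 3: Counting by sums of powers.* Let

$$
\mathcal T=\{0,\dots,m-1\}\cup\{L+i_v:1\le v\le\nu\},\qquad H=L+m.
$$

All elements of $\mathcal T$ are less than $H$. For $\omega\in\{0,1\}^{\mathcal T}$ define

$$
\Phi_\omega(X)=\sum_{t\in\mathcal T}\omega_tX^t-\sum_{t<m}X^t.
$$

Since $\beta^L=R(\beta)$, we have $\Phi_\omega(\beta)=f_\omega(\beta)$, where

$$
f_\omega(X)=\sum_v\omega_{L+i_v}X^{i_v}R(X)-\sum_{t<m}(1-\omega_t)X^t.
$$

This polynomial has degree less than $m$ and coefficients in $[-1,\nu]$. It vanishes identically exactly when the selected translates $B+i_v$ are disjoint and $(\omega_t)_{t<m}$ is the indicator of the complement of their union.

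By (14) and (15), the number of $\omega$ with $\Phi_\omega(\beta)=0$ equals the number of independent sets. Every other $\omega$ has $|\Phi_\omega(\beta)|\ge\Delta$.

Bisection finds, in polynomial time, a rational $r\le\beta$ with $\beta-r\le\Delta/(4H^22^H)$. We have $r>1$ because $\beta\ge2^{1/L}$. Since $|\Phi_\omega'|\le H^22^H$ on $[1,2]$,

$$
|\Phi_\omega(r)-\Phi_\omega(\beta)|\le\Delta/4\quad\text{for all }\omega.\tag{16}
$$

Also, $r^H\le\beta^mR(\beta)\le4m$.

*Step 4: The storage instance.* Take perfect conversion, unit rate limits and no discounting. Set

$$
\rho=1/r,\qquad T=4H,\qquad C=5T(4m)^4,\qquad m_T=3r^{T-1}.
$$

Enlarging $m$ makes $1-\rho$ smaller than any prescribed constant.

Let the $\omega_t$, $t\in\mathcal T$, be independent fair bits. Put $\sigma_t=2\omega_t-1$ for $t\in\mathcal T$ and $\sigma_t=-1$ otherwise. The prices are

$$
\pi_t=r^t(3-c_t\sigma_t),\qquad c_t=\begin{cases}2,&t<H,\\1,&t\ge H.\end{cases}
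$$

They are independent and positive, and $\pi_t$ reveals $\sigma_t$. All data have polynomial bit length.

In the scaled state $X_t=r^{t-1}x_t$, the dynamics read $X_{t+1}=X_t+r^td_t$ with $|d_t|\le1$. The profit along a path is

$$
3X_T-\sum_t\pi_td_t=3X_0+\sum_tc_t\sigma_tr^td_t.\tag{17}
$$

Put $A=\sum_{t<H}r^t$ and $A'=\sum_{H\le t<T}r^t\ge3A$. For a rational $\theta\in[-1,1]$, start from $x_0=rX_0$ with

$$
X_0=A+A'-2\sum_{t<m}r^t+2\theta.
$$

Then $X_0\ge2A-2\ge A$. Moreover, $x_0+T\le2(Tr^T+2)+T\le C$, so the upper SoC bound never restricts the policy. Define

$$
Z=X_0+\sum_{t<H}\sigma_tr^t=A'+2\big(\Phi_\omega(r)+\theta\big).
$$

Consider the policy that takes $d_t=\sigma_t$ for $t<H$ and afterwards sells as fast as possible. It is feasible because $X_0\ge A$. By (17) it earns $3X_0+2A+(Z\wedge A')$.

No feasible path earns more, for any $\omega$. To see this, let $\delta=\sum_{t<H}r^t|d_t-\sigma_t|$. The periods $t<H$ contribute $2(A-\delta)$ to the sum in (17). The remaining periods contribute

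$$
X_H-X_T\le X_H\wedge A'\le(Z\wedge A')+\delta.
$$

The policy is therefore optimal, and

$$
J_0(x_0)=3X_0+2A+A'+2\varphi(\theta),\qquad\varphi(\theta)=\mathbb E\big[(\Phi_\omega(r)+\theta)\wedge0\big].\tag{18}
$$

*Step 5: Recovering the count.* As in hardness proofs for stochastic programs [12], we read a probability from the slopes of an expected value. By (15) and (16):

- on $[-3\Delta/4,-\Delta/4]$, the function $\varphi$ is affine with slope $\mathbb P\{\Phi_\omega(\beta)\le0\}$;
- on $[\Delta/4,3\Delta/4]$, it is affine with slope $\mathbb P\{\Phi_\omega(\beta)<0\}$.

The difference of these slopes is the number of independent sets divided by $2^{m+\nu}$. By (18), it is determined by the four values of $J_0$ at $\theta=\pm\Delta/4$ and $\theta=\pm3\Delta/4$. It is also determined by the two marginal values $J_0'(x_0)=\rho(3+\varphi'(\theta))$ at $\theta=\pm\Delta/2$. ∎
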